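# An Open Set of Time-Inconsistent Control Problems with a Continuum of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward induction suggests that a finite-horizon time-inconsistent control problem has a unique Markov equilibrium unless its data are tuned to create ties. We show that this fails in continuous time. Consider two actions, controlled drift, uncontrolled uniformly elliptic noise, and bounded smooth rewards that may depend on the state of the evaluating self. In every dimension $d\ge3$ and on every horizon, there is a nonempty $C_b^\infty$-open set of such models, each having a continuum of pure Markov equilibria. The equilibrium payoffs of one initial self fill an interval.

The ties in these equilibria form a null set and are transversal except at one space-time point. At that point the switching region is born as two self-similar cells whose mutual inhibition forms an unstable feedback cycle. Each of the equilibria is a zero-temperature limit of exploratory equilibria under reward errors that tend to zero uniformly, together with their state gradients.

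## 1. Introduction

When preferences depend on the time and state of evaluation, a control problem becomes a game among successive selves. Its Markov equilibria are described by an extended HJB system [4, 18, 22]. On an infinite horizon this game can have many equilibria [9, 13]. A finite horizon appears to remove that freedom, since each self responds only to later selves. Backward induction leaves a choice only at ties, and nondegenerate noise should make a thin set of ties irrelevant.

Existing results are consistent with this picture. Uniqueness holds under hypotheses that make the optimal coefficients a Lipschitz function of the derivatives of the value [16, 22]. Entropy regularization supplies such a response at each temperature $\tau>0$ [11]. Vanishing-entropy arguments then yield relaxed equilibria of the original problem along subsequences [3, 20], but do not determine how many there are. Lü, Ma, and Wang [16] construct particular models with two equilibria, in a class that allows degenerate diffusion.

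Our starting point is the work of Wu [21], who showed that a positive feedback cycle among selves can amplify model errors by a factor $e^{C/\tau}$. In the exact models of [21], every action is tied at every time and state, and an arbitrarily small change of the terminal reward destroys the tie. This leaves a basic question: is the limiting indeterminacy exceptional, or can it survive every small perturbation of the model?

We prove that it can survive. For two actions, $d\ge3$, and any horizon, Theorem 6.2 gives an open set of smooth, uniformly elliptic models on which the payoffs of pure equilibria contain an interval. The drift, the uncontrolled diffusion matrix, and the running and terminal rewards may all be perturbed, and no symmetry is imposed. Models with a unique equilibrium are therefore not even dense. The open set is a neighborhood of a model of the form

$$
dX_t=a\,b_*\,dt+dW_t,\qquad r=a\{\epsilon_*f\,(t_*-t)-\tanh(x^\top H_*x)+\sin(k_*\cdot(x-y))\},\tag{1.1}
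$$

with zero terminal reward. Here $a\in\{0,1\}$ is the action and $y$ is the reference state. We know of no earlier open set of finite-horizon, uniformly elliptic time-inconsistent problems with multiple equilibria.

The mechanism is local. Ties at which the action score has nonzero state gradient do not cause multiplicity (Proposition 2.3). However, when an action first becomes attractive in backward time, the score touches zero at a spatial maximum, and perturbation only moves this point. Near it, the direct score is of parabolic order two. If rewards depend on the reference state, the feedback from later selves is of the same order. The limit problem is therefore scale invariant.

We find a self-similar solution of this problem with two nearly spherical cells. Each cell almost exactly sustains itself and weakly inhibits the other. The two inhibitions form a positive cycle with gain greater than one. The resulting mode vanishes at the birth point, so backward induction does not fix its amplitude.

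Several ideas come from elsewhere. Deriving nonuniqueness from an unstable self-similar solution is the strategy of Jia and Šverák [12]; see also [1, 10]. Those works use singular data or forces, whereas here smooth data create the scale-invariant point. The role of transversality is familiar for parabolic relay equations [8], as is nonuniqueness from degenerate data [2]. Robust loss of determinacy is known for discontinuous ODEs [7]. Our stationary kernel is an anisotropic Coulomb kernel of the type studied in [6], and the gluing of two cells resembles the droplet constructions of [19].

Section 2 sets up the model. Section 3 constructs the two-cell cycle, and Section 4 turns it into an unstable self-similar profile. Section 5 builds a nonlinear family along the unstable mode. Section 6 transfers that family to an open set of control problems and treats the low-temperature limit.

## 2. Two-action control and the equilibrium score

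Fix $T>0$ and $d\ge3$. A model is a tuple $M=(\sigma,b_0,b_1,r_0,r_1,F)$. The coefficients $\sigma,b_0,b_1$ depend on $(t,x)\in[0,T]\times\mathbb R^d$. The rewards $r_i(\vartheta,y;t,x)$ and $F(\vartheta,y;x)$ also depend on a reference pair $(\vartheta,y)\in[0,T]\times\mathbb R^d$.

Let $\mathfrak M$ be the set of models for which all data belong to $C_b^\infty$ and $A=\sigma\sigma^\top$ is uniformly elliptic. It carries the topology of uniform convergence of all derivatives.

A policy is a Borel function $m(t,x)\in[0,1]$, the probability of action $1$. The state obeys

$$dX_s=(b_0+mb_1)(s,X_s)\,ds+\sigma(s,X_s)\,dW_s .$$

For $\tau\in[0,1]$, put $\mathrm{KL}(m)=m\log(2m)+(1-m)\log(2-2m)$ and

$$V^m_\tau(\vartheta,y;t,x)=\mathbb E_{t,x}\Big[\int_t^T\{r_0+mr_1-\tau \mathrm{KL}(m)\}(\vartheta,y;s,X_s)\,ds+F(\vartheta,y;X_T)\Big].$$

The advantage of action $1$, the acting self's score, and its payoff are

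$$q^m_\tau=b_1\cdot D_xV^m_\tau+r_1,\qquad Q^m_\tau(t,x)=q^m_\tau(t,x;t,x),\qquad J^m_\tau(t,x)=V^m_\tau(t,x;t,x).$$

In $D_xV$ the reference pair is held fixed. We omit $\tau$ when it is zero. The superscript $0$ denotes the policy $m\equiv0$.

A policy $m$ is a *best response* to a function $Q$ if $m=1$ a.e. on $\{Q>0\}$ and $m=0$ a.e. on $\{Q<0\}$. It is an *equilibrium* if it is a best response to $Q^m$, and it is *pure* if it takes values in $\{0,1\}$. Policies that agree a.e. are identified. For $\tau>0$, an *exploratory equilibrium* satisfies $m=(1+e^{-Q^m_\tau/\tau})^{-1}$. There is at most one, by the Volterra argument of [21, Theorems 3.8 and 4.4].

We use the following standard linear estimate [15]. Fix $p>2(d+2)$. Let $A$ be bounded, Lipschitz, and uniformly elliptic, and let the drift $\beta$ be bounded and Borel. Then the problem

$$\partial_tU+\tfrac12A:D^2U+\beta\cdot DU+g=0,\qquad U(T)=U_T,$$

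has a unique solution in $W^{1,2}_{p,\rm ul}$, and

$$\|U\|_{W^{1,2}_{p,\rm ul}}+\|U\|_{\mathcal C}+\|DU\|_{\mathcal C}\le C\big(\|g\|_{L^p_{\rm ul}}+\|U_T\|_{C_b^2}\big).\tag{2.1}$$

Here $\mathcal C=C_b^{1/4,1/2}$ is the parabolic Hölder space, and "ul" means a supremum over unit balls in $x$. The uniformly local form follows from the global one by multiplying by $1/\cosh|x-x_0|$. The Itô–Krylov formula identifies $V^m_\tau$ with the solution of its evaluation equation.

**Lemma 2.1 (Regularity on the diagonal).** *Let $M\in\mathfrak M$, allow a bounded Borel function $e(t,x)$ to be added to $r_1$, and put $Y(t,x)=D_xV^m_\tau(t,x;t,x)$.*

*(i) The gradient $D_xV_\tau^m$ is bounded and Lipschitz in $(\vartheta,y)$, and $Y\in\mathcal C$.*

*(ii) If $mQ^m_\tau-\tau\mathrm{KL}(m)\in\mathcal C$, then $Y(t,\cdot)$ is bounded in $C_b^{3/2}(\mathbb R^d)$, uniformly in $t$.*

*The bounds depend only on $d$, $T$, the ellipticity, finitely many derivative bounds of $M$, $\|e\|_\infty$, and, in (ii), the stated Hölder norm.*

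*Proof.* The evaluation operator does not depend on $(\vartheta,y)$. Hence (2.1) applies to each reference derivative of $V=V^m_\tau$, which proves (i).

Since $V$ is a smooth function of $(\vartheta,y)$ with values in $W^{1,2}_{p,\rm ul}$, the chain rule applies to $J=J_\tau^m$. With all terms evaluated on the diagonal, it gives

$$\partial_tJ+\tfrac12A:D^2J=\partial_\vartheta V+A:D_xD_yV+\tfrac12A:D_y^2V-b_0\cdot Y-r_0-\{mQ^m_\tau-\tau\mathrm{KL}(m)\}.$$

The right side is bounded in $\mathcal C$. The Schauder estimate [14] therefore bounds $J(t,\cdot)$ in $C_b^{5/2}$. Finally, $Y=DJ-D_yV(t,x;t,x)$, and (2.1) bounds the last term in $C_b^{3/2}$. ∎

Our equilibria satisfy the usual spike criterion at every point, including the ties.

**Proposition 2.2 (No profitable spike).** *Let $m$ be an equilibrium, and let $m'$ be any policy that agrees with $m$ after time $t+\delta$. Then $J^{m'}(t,x)-J^m(t,x)\le C\delta^{3/2}$ for every $x$.*

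*Proof.* By the Itô–Krylov formula, the difference equals

$$\mathbb E\int_t^{t+\delta}(m'-m)(s,X_s)\,q^m(t,x;s,X_s)\,ds,$$

where $X$ is controlled by $m'$. Lemma 2.1(i) gives

$$|q^m(t,x;s,z)-Q^m(s,z)|\le C(|s-t|+|z-x|).\tag{2.2}$$

Now use $(m'-m)Q^m\le0$ a.e. and $\mathbb E|X_s-x|\le C\sqrt{s-t}$. ∎

**Proposition 2.3 (Transversal ties give uniqueness).** *If an equilibrium $m$ satisfies $\inf(|Q^m|+|D_xQ^m|)>0$, then it is the only equilibrium.*

*Proof.* Let $m'$ be an equilibrium and put $\Delta(t)=\|Q^{m'}(t,\cdot)-Q^m(t,\cdot)\|_\infty$. Up to a null set, the policies differ only on the sets $N_s=\{|Q^m(s,\cdot)|\le\Delta(s)\}$. Lemma 2.1 applies because $mQ^m=(Q^m)_+$, so $D_xQ^m$ is uniformly continuous in $x$. By transversality, $N_s$ has mass at most $C\Delta(s)(s-t)^{-1/2}$ under any Gaussian whose variance is comparable to $s-t$.

The difference $V^{m'}-V^m$ solves the evaluation equation for $m'$ with source $(m'-m)q^m$. The gradient of the corresponding transition density is at most $C(s-t)^{-1/2}$ times such a Gaussian [17]. Together with (2.2), this gives

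$$\Delta(t)\le C\int_t^T(s-t)^{-1/2}\Delta(s)\,ds .$$

Thus $\Delta=0$. The tie set is null, so $m'=m$ a.e. ∎

## 3. A two-cell feedback cycle

Suppose that $Q^0$ first reaches zero, in backward time, at a nondegenerate spatial maximum. Put that point at the origin and let $t$ denote backward time. Lemma 6.1 will show that the score is, to leading order,

$$\epsilon ft-x^\top Hx+\int_0^t\!\!\int G_j(t-t',z-x)\,m(t',z)\,dz\,dt',\qquad G_j(u,z)=\frac{(b\cdot A^{-1}z)(k\cdot z)}{u}\,p_u^A(z).\tag{3.1}$$

Here $p^A_u$ is the centered Gaussian density with covariance $uA$, and $f>0$ is a constant fixed below. We call $j=(\epsilon,A,b,k,H)$ the *jet* of the model.

For small $\epsilon$ the switching region grows slowly, so we first study the time-integrated kernel. Let $B$ be the unit ball and $\mathbb S$ its boundary. Take

$$A=I,\qquad b_*=\sqrt3\,\mathbf e_2+\mathbf e_1,\qquad k_*=\tfrac d2(\sqrt3\,\mathbf e_2-\mathbf e_1).$$

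Then

$$\kappa(z):=\int_0^\infty G_j(u,z)\,du=\frac{3z_2^2-z_1^2}{|B|\,|z|^d}.$$

Put

$$\Phi_E=\kappa*\mathbf 1_E,\qquad P(x)=4x_2^2+x_3^2+\dots+x_d^2,\qquad P_0=\tfrac2{d+2}P .$$

Note that $3z_2^2-z_1^2=P(z)-|z|^2$.

A *cell* is a set $x_0+\{r\omega:0\le r<\rho(\omega),\ \omega\in\mathbb S\}$ with $\rho\in C(\mathbb S)$ and $\frac12<\rho<\frac32$. We use either one cell, or two cells with fixed centers more than $4$ apart. Write $E_\rho$ for their union and $X_\rho$ for the boundary parametrization, defined on one or two copies of $\mathbb S$. The radial derivative about the relevant center is $\partial_r$.

**Lemma 3.1 (Boundary calculus).** *Let $K(x,z)$ depend on a parameter. Suppose that $K$ and $D_xK$ are jointly continuous in the parameter and in $x\ne z$, and that $|D_x^iK|\le C|x-z|^{2-d-i}$ for $i=0,1$ and bounded $z$. Put $\Phi=\int_{E_\rho}K(\cdot,z)\,dz$. Then:*

*(i) $\Phi$ is $C^1$ and depends continuously, in $C^1_{\rm loc}$, on $\rho$ and the parameter.*

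*(ii) The operator with kernel $K(X_\rho(\omega),X_\rho(\omega'))$ is compact on $C$ and on $L^2$. It is norm continuous in $\rho$ and the parameter.*

*(iii) The map $\rho\mapsto\Phi\circ X_\rho$ is $C^1$ in the supremum norm, with derivative*

$$\dot\rho\mapsto\partial_r\Phi(X_\rho)\dot\rho+\int K(X_\rho(\cdot),X_\rho(\omega'))\,\rho(\omega')^{d-1}\dot\rho(\omega')\,d\omega'.$$

*Proof.* All three claims are elementary if $K$ is smoothly cut off within distance $\delta$ of the diagonal. On each cell, $|X_\rho(\omega)-X_\rho(\omega')|\ge\frac12|\omega-\omega'|$. The cutoff therefore changes $\Phi$ by $O(\delta)$ in $C^1$ and, by Schur's test, changes the boundary operator by $O(\delta)$ in norm. These errors are uniform, so the claims pass to the limit $\delta\downarrow0$. ∎

**Lemma 3.2 (A critical ball).** *The function $Z_B=\Phi_B-P_0$ equals $1-|x|^2$ in $B$ and is negative outside $\bar B$. The operator*

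$$\mathcal L_0\psi(\omega)=\int_{\mathbb S}\kappa(\omega-\omega')\psi(\omega')\,d\omega'-2\psi(\omega)$$

*on $L^2(\mathbb S)$ has kernel $\operatorname{span}\{1,\omega_1\}$ and is uniformly negative on the orthogonal complement.*

*Proof.* For $x\in B$, let $R_\pm$ be the distances from $x$ to $\mathbb S$ in the directions $\pm\omega$. Then $R_+^2+R_-^2=4(x\cdot\omega)^2+2(1-|x|^2)$. Polar coordinates at $x$ and the second and fourth moments of the sphere give

$$\Phi_B(x)=\frac d{4|\mathbb S|}\int_{\mathbb S}(3\omega_2^2-\omega_1^2)(R_+^2+R_-^2)\,d\omega=P_0(x)+1-|x|^2 .$$

Put $r=|x|$. Away from the origin,

$$|B|\Delta\kappa=-2d\big(P-\tfrac{d+2}dr^2\big)r^{-d-2},$$

and this function is harmonic. The biharmonic mean value formula gives $\Phi_B=|B|\{\kappa+\Delta\kappa/(2d+4)\}$ for $r>1$. Hence

$$Z_B=P\Big\{r^{-d}-\frac d{d+2}r^{-d-2}-\frac2{d+2}\Big\}-(r^2-1)r^{-d}<0,$$

because the expression in braces vanishes at $r=1$ and decreases.

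For a homogeneous harmonic polynomial $Y$ of degree $\ell$, set

$$\Pi_i^-Y=\frac{\partial_iY}{2\ell+d-2},\qquad \Pi_i^+Y=x_iY-|x|^2\Pi_i^-Y .$$

These are harmonic of degrees $\ell-1$ and $\ell+1$. On $\mathbb S$, the sum $\Pi_i^++\Pi_i^-$ is multiplication by $\omega_i$, so the two operators are mutually adjoint. Thus $N_i=\Pi_i^+\Pi_i^-\ge0$. Euler's identity and direct differentiation give, in degree $\ell$,

$$\sum_iN_i=\frac{\ell}{2\ell+d-2},\qquad(2\ell+d)\,\Pi_i^-\Pi_i^+=1+(2\ell+d-4)N_i .$$

The harmonic extension of $\omega_iY$ is $x_iY+(1-|x|^2)\Pi_i^-Y$. Apply this twice. The Poisson integral of $\omega\mapsto(x_i-\omega_i)^2Y(\omega)$, evaluated at $x\in B$, is then

$$(1-|x|^2)\{\Pi_i^-(\Pi_i^++\Pi_i^-)Y-x_i\Pi_i^-Y\}.$$

Divide by $1-|x|^2$ and let $x$ approach $\mathbb S$. For $x\in\mathbb S$ we obtain

$$\frac1{|\mathbb S|}\int_{\mathbb S}\frac{(x_i-\omega_i)^2}{|x-\omega|^d}Y(\omega)\,d\omega=(\Pi_i^-\Pi_i^+-N_i)Y=\frac{1-4N_i}{2\ell+d}Y .$$

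Consequently $\mathcal L_0$ preserves each degree, and in degree $\ell$

$$\mathcal L_0=\frac4{2\ell+d}\,(dN_1-3dN_2-\ell).$$

This vanishes for $\ell=0$. For $\ell=1$, the operator $dN_i$ is the projection onto $\omega_i$, so $\mathcal L_0\le0$ with kernel $\mathbb R\omega_1$. For $\ell\ge2$, we have $dN_1\le d\ell/(2\ell+d-2)<\ell$. The uniform gap follows because $\mathcal L_0+2$ is compact. ∎

The two neutral modes are dilation and translation along $\mathbf e_1$. The kernel $\kappa$ is negative on that axis, so two balls placed on it inhibit each other.

**Proposition 3.3 (Two cells with one unstable direction).** *For all large $L$ there are $f,c>0$ and two cells $E_\pm$, centered at $\pm L\mathbf e_1$ and with union $E$, such that*

$$Z=f-cx_1^2-P_0+\Phi_E$$

*is positive on $E$, is negative outside $\bar E$, and satisfies $\partial_rZ<0$ on $\partial E$. The self-adjoint operator*

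$$\mathcal L\psi=\int_{\partial E}\kappa(\cdot-z)\psi(z)\,dS(z)-|\nabla Z|\,\psi$$

*is invertible on $L^2(\partial E)$, and its positive spectral subspace has dimension one.*

*Proof.* Put $n=d-2$ and $\gamma=(2L)^{-n}$. All asymptotics refer to $L\to\infty$. Let $\bar z$ denote $z$ with its first coordinate reversed. We take $E_+=L\mathbf e_1+\Omega$, where $\Omega$ is a cell centered at zero, and let $E_-$ be the mirror image of $E_+$.

*Step 1: the boundary equation.* Put $\alpha=f-cL^2$ and $\beta=-2cL$. Then $Z(L\mathbf e_1+y)=\Phi_\Omega(y)-P_0(y)+h(y)$, where

$$h(y)=\alpha+\beta\Big(y_1+\frac{y_1^2}{2L}\Big)+L^{-n}\int_\Omega\kappa\Big(2\mathbf e_1+\frac{y-\bar z}L\Big)dz .$$

We require $Z(L\mathbf e_1+\cdot)=0$ on $\partial\Omega$. The unknowns are $(\rho,\alpha,\beta)$, with $\rho-1$ orthogonal to $1$ and $\omega_1$. At $1/L=0$, the triple $(1,0,0)$ is a solution. By Lemmas 3.1 and 3.2, the derivative there is

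$$(\dot\rho,\dot\alpha,\dot\beta)\mapsto\mathcal L_0\dot\rho+\dot\alpha+\dot\beta\omega_1 .$$

The Fredholm alternative makes this an isomorphism onto $C(\mathbb S)$. The implicit function theorem gives a solution with $\|\rho-1\|_\infty+|\alpha|+|\beta|=O(\gamma)$. Moreover $Z(L\mathbf e_1+\cdot)\to Z_B$ in $C^1_{\rm loc}$, so $\partial\Omega$ is a $C^1$ surface converging to $\mathbb S$ in $C^1$.

Since $\kappa(r\mathbf e_1)=-r^{-n}/|B|$, averaging the boundary equation over $\mathbb S$ gives $\alpha=\gamma+o(\gamma)$. To find $\beta$, integrate $\partial_1Z(L\mathbf e_1+\cdot)$ over $\Omega$. The integral is zero by the boundary equation. Also $\int_\Omega\partial_1\Phi_\Omega=0$, because $\partial_1\kappa$ is odd, and $\partial_1P_0=0$. Therefore

$$\int_\Omega\partial_1h=0.\tag{3.2}$$

It follows that $\beta=-(1+o(1))\,n\gamma/(2L)$, and hence

$$cL^2=\gamma\big(\tfrac n4+o(1)\big),\qquad f=\gamma\big(1+\tfrac n4+o(1)\big).\tag{3.3}$$

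On $\{|y|\le2\}$ we obtain

$$h=o(\gamma),\quad\nabla h=O(\gamma/L),\quad\nabla\partial_1h=O(\gamma/L^2),\quad(2L)^2\partial_1^2h=-\gamma\{n(n+3)+o(1)\}.\tag{3.4}$$

Together, (3.2) and (3.4) give $\partial_1h=O(\gamma/L^2)$ on that ball.

*Step 2: the sign of $Z$.* Let $r_\pm=|x\mp L\mathbf e_1|$. We have $\Phi_{E_\pm}(x)=|\Omega|\kappa(x\mp L\mathbf e_1)+O(r_\pm^{1-d})$ for $r_\pm\ge2$. Hence there is $R_1$, independent of large $L$, such that

$$Z(x)\le f-cx_1^2-\frac{P(x)}{d+2}-\frac9{10}\min(r_+,r_-)^{-n}\qquad\text{if }\min(r_+,r_-)\ge R_1 .$$

The right side is negative when $P(x)\ge1$, because $f\to0$. When $P(x)<1$, we have $\min(r_+,r_-)\le\big||x_1|-L\big|+1$. By (3.3), $Z/\gamma$ is then bounded above, up to $o(1)$, by

$$\begin{cases}1+\frac n4-\frac9{10}2^n,&|x_1|\le L,\\[2pt] 1-\frac9{10}(4/3)^n,&L\le|x_1|\le\frac52L,\\[2pt] 1-\frac{21}{16}n,&|x_1|\ge\frac52L.\end{cases}$$

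All three numbers are negative for $n\ge1$. Within distance $R_1$ of either center, the required signs follow from the boundary equation and the $C^1$ convergence to $Z_B$.

*Step 3: the spectrum.* On functions that are even or odd under the reflection, $\mathcal L$ reduces to the operators $\mathcal L^{\rm s}\pm\mathcal L^{\rm c}$ on $L^2(\partial\Omega)$, where

$$\mathcal L^{\rm s}\psi(y)=\int_{\partial\Omega}\kappa(y-z)\psi(z)\,dS-|\nabla Z(L\mathbf e_1+y)|\psi(y),\qquad\mathcal L^{\rm c}\psi(y)=\int_{\partial\Omega}\kappa(2L\mathbf e_1+y-\bar z)\psi(z)\,dS .$$

Let $\mathbf n$ be the outer normal, and put $\psi_0=y\cdot\mathbf n/d$ and $\psi_1=2L\mathbf n_1$. Under radial identification with $\mathbb S$, both reduced operators converge in norm to $\mathcal L_0$, and $\operatorname{span}\{\psi_0,\psi_1\}$ converges to its kernel. Both operators are therefore uniformly negative on the orthogonal complement of this span.

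The divergence theorem and the homogeneity of $\kappa$ give

$$\int_{\partial\Omega}\kappa(y-z)\,\mathbf n_1\,dS=-\partial_1\Phi_\Omega(y),\qquad\int_{\partial\Omega}\kappa(y-z)\,z\cdot\mathbf n\,dS=2\Phi_\Omega(y)-y\cdot\nabla\Phi_\Omega(y).$$

On the boundary, $Z=0$ and $\nabla Z=-|\nabla Z|\mathbf n$. Hence

$$\mathcal L^{\rm s}\psi_0=\frac{y\cdot\nabla h-2h}d=o(\gamma),\qquad\mathcal L^{\rm s}\psi_1=2L\,\partial_1h=o(\gamma),\qquad\langle\psi_1,\mathcal L^{\rm s}\psi_1\rangle=(2L)^2\int_\Omega\partial_1^2h .$$

For the cross terms, use $\int\psi_0\,dS=|\Omega|$ and $\int g\psi_1\,dS=2L\int_\Omega\partial_1g$. These give $\mathcal L^{\rm c}\psi_i=O(\gamma)$ and

$$\big(\langle\psi_i,\mathcal L^{\rm c}\psi_l\rangle\big)_{i,l=0,1}=\gamma|B|\left\{\begin{pmatrix}-1&n\\ n&-n(n+1)\end{pmatrix}+o(1)\right\}.$$

Since $(\mathcal L^{\rm s}\pm\mathcal L^{\rm c})\psi_i=O(\gamma)$, eliminating the negative complementary block changes each matrix entry by $O(\gamma^2)$. By (3.4), the even and odd Schur complements, divided by $\gamma|B|$, converge to

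$$\begin{pmatrix}-1&n\\ n&-2n(n+2)\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&-n\\-n&-2n\end{pmatrix}.$$

The first is negative definite, with determinant $n(n+4)$. The second has determinant $-n(n+2)$, so it has one eigenvalue of each sign. ∎

Fix such an $L$ and the corresponding $f$ and $c$. Define the positive definite matrix $H_*$ by $x^\top H_*x=cx_1^2+P_0(x)$, and put $R_0=L+2$.

## 4. An unstable self-similar profile

Consider jets near $j_0=(0,I,b_*,k_*,H_*)$ with $0\le\epsilon<1$. For $\mu\ge0$, set

$$\kappa_{j,\mu}(\xi,\zeta)=\int_0^{1/\epsilon}(1-\epsilon u)^{\mu+d/2}\,G_j\big(u,\sqrt{1-\epsilon u}\,\zeta-\xi\big)\,du,\tag{4.1}$$

with upper limit $\infty$ when $\epsilon=0$. For $\epsilon>0$, inserting $m(t,x)=\mathbf 1_E(x/\sqrt{\epsilon t})$ in (3.1) gives the score $\epsilon t\,Z_{j,E}(x/\sqrt{\epsilon t})$, where

$$Z_{j,E}(\xi)=f-\xi^\top H\xi+\int_E\kappa_{j,0}(\xi,\zeta)\,d\zeta .$$

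A two-cell set $E$ is a *profile* for $j$ if $Z_{j,E}$ is positive on $E$, is negative outside $\bar E$, and has negative radial derivative on $\partial E$.

For $|\zeta|\le R_0$ and $\epsilon u\le1$, we have $|\sqrt{1-\epsilon u}\,\zeta-\zeta|\le R_0\sqrt u$. Hence

$$\big|D_\xi^iG_j(u,\sqrt{1-\epsilon u}\,\zeta-\xi)\big|\le Cu^{-(d+i)/2}e^{-|\xi-\zeta|^2/(Cu)},\qquad i=0,1.\tag{4.2}$$

Because $d\ge3$, this is integrable at $u=\infty$. By dominated convergence, Lemma 3.1 applies to $\kappa_{j,\mu}$ with parameter $(j,\mu)$, including at $\epsilon=0$. The lower bound on $|X_\rho(\omega)-X_\rho(\omega')|$ also gives, for every cell,

$$\int_{\mathbb S}u^{-d/2}e^{-|\xi-X_\rho(\omega)|^2/(Cu)}\,d\omega\le C'u^{-1/2}.\tag{4.3}$$

**Proposition 4.1 (Profile and growing mode).** *There is a jet $j_*=(\epsilon_*,I,b_*,k_*,H_*)$, with $0<\epsilon_*<1$, such that every $j$ near $j_*$ has a profile $E_j$ depending continuously on $j$. Write $Z_j=Z_{j,E_j}$, $Z_*=Z_{j_*}$, and $\Gamma=\partial E_{j_*}$. There are $\mu_*>1$ and a nonzero $\phi\in C(\Gamma)$ such that*

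$$\phi(\xi)=\int_\Gamma\kappa_{j_*,\mu_*}(\xi,\zeta)\,\phi(\zeta)\,\frac{dS(\zeta)}{|\nabla Z_*(\zeta)|}.\tag{4.4}$$

*Proof.* Proposition 3.3 gives a profile for $j_0$. At that profile, the derivative of $\rho\mapsto Z_{j_0,E_\rho}\circ X_\rho$ is $\dot\rho\mapsto\mathcal L((\omega\cdot\mathbf n)\dot\rho)$. It is invertible on continuous functions by the Fredholm alternative. The implicit function theorem solves the boundary equation for all $j$ near $j_0$. The signs persist on compact sets by Lemma 3.1(i). They persist at infinity because $H_*>0$ and the potentials are uniformly bounded.

On $C(\partial E_j)$, define

$$\mathcal T_{j,\mu}\psi=\int_{\partial E_j}\kappa_{j,\mu}(\cdot,\zeta)\psi(\zeta)\frac{dS}{|\nabla Z_j|}.$$

In radial coordinates $dS/|\nabla Z_j|=\rho^{d-1}d\omega/|\partial_rZ_j|$. These operators are therefore compact and norm continuous in $(j,\mu)$.

At $j_0$ they do not depend on $\mu$, and $\mathcal T_{j_0,\mu}-I=\mathcal L\,|\nabla Z|^{-1}$. This operator is self-adjoint in $L^2(dS/|\nabla Z|)$, and its quadratic form at $\psi$ is that of $\mathcal L$ at $\psi/|\nabla Z|$. Thus $\mathcal T_{j_0,\mu}$ has exactly one eigenvalue in $[1,\infty)$, which is simple and greater than $1$. The same holds on continuous functions, since the kernel is weakly singular.

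Recall that, for compact $\mathcal T$, the Leray–Schauder index of an invertible operator $I-\mathcal T$ is $(-1)^N$, where $N$ counts the real eigenvalues above $1$ with algebraic multiplicity. The index is locally constant. Hence, for a small $\epsilon_*>0$, the operator $I-\mathcal T_{j_*,1}$ has index $-1$.

For this fixed $\epsilon_*$, (4.1)–(4.3) give $\|\mathcal T_{j_*,\mu}\|\to0$ as $\mu\to\infty$. The index is therefore $+1$ for large $\mu$. So $I-\mathcal T_{j_*,\mu_*}$ has a nontrivial kernel for some $\mu_*>1$. ∎

Extend $\phi$ to $\mathbb R^d$ by (4.4). The kernel that describes payoffs, rather than scores, is

$$G_j^\flat(u,z)=(k\cdot z)\,p_u^A(z).$$

Throughout, the superscript $\flat$ means that $G_j$ is replaced by $G_j^\flat$.

**Lemma 4.2 (The mode changes a payoff).** *After multiplying $\phi$ by a constant, there is $\xi_0\in\mathbb R^d$ with*

$$\int_\Gamma\kappa^\flat_{j_*,\mu_*}(\xi_0,\zeta)\,\phi(\zeta)\frac{dS}{|\nabla Z_*|}=1.\tag{4.5}$$

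*Proof.* Let $\mathfrak m$ be the image of the measure $t^{\mu_*+d/2}\phi\,|\nabla Z_*|^{-1}dS\,dt$ on $(0,\infty)\times\Gamma$ under $(t,\zeta)\mapsto(t,\sqrt{\epsilon_*t}\,\zeta)$. It is nonzero. Put $N(u,z)=u\,p^I_u(z)\mathbf 1_{u>0}$.

By scaling, the value of $k_*\cdot D_x(N*\mathfrak m)$ at $(t,\sqrt{\epsilon_*t}\,\xi_0)$ is a positive multiple of the integral in (4.5). Suppose that integral vanishes for every $\xi_0$. Since $(\partial_t-\frac12\Delta)^2N=\delta_0$, we obtain $k_*\cdot D_x\mathfrak m=0$ in distributions. But $\mathfrak m$ has bounded support on bounded time intervals, so this forces $\mathfrak m=0$, a contradiction. ∎

## 5. A nonlinear family that survives perturbation

Fix $R\ge R_0+|\xi_0|$ and take $j$ near $j_*$. Let $\mathfrak P$ be the set of measurable functions $m(s,\xi)\in[0,1]$ on $(0,1)\times\mathbb R^d$ that vanish for $|\xi|>R_0$. It is convex, and it is compact and metrizable in the weak-$*$ topology. For $0<v<1$, put

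$$g_j(v,\xi,\zeta)=\epsilon^{-1}v^{d/2}\,G_j\Big(\frac{1-v}\epsilon,\sqrt v\,\zeta-\xi\Big),\qquad\text{so that}\qquad\kappa_{j,\mu}=\int_0^1v^\mu g_j\,dv .$$

In similarity variables, the feedback operator and its linearization are

$$\mathcal K_jm(s,\xi)=\int_0^1\!\!\int g_j(v,\xi,\zeta)\,m(vs,\zeta)\,d\zeta\,dv,\qquad\mathcal Sw(s,\cdot)=\int_0^1\mathsf S(v)\,w(vs,\cdot)\,dv,$$

where

$$\mathsf S(v)\psi=\int_\Gamma g_{j_*}(v,\cdot,\zeta)\psi(\zeta)\frac{dS}{|\nabla Z_*|}.$$

By (4.2) and (4.3), the norm of $\mathsf S(v)$ from $C(\bar B_R)$ to $C^i(\bar B_R)$ is at most $C(1-v)^{-(1+i)/2}$ for $i=0,1$. Interpolation gives

$$\|\mathsf S(v)\psi\|_{C^{1/2}(\bar B_R)}\le C(1-v)^{-3/4}\|\psi\|_\infty.\tag{5.1}$$

The same bounds hold for $G^\flat_j$, since $\epsilon$ is now bounded away from zero.

For $0<\nu<\frac12$, let $\mathcal X$ be the space of continuous functions on $[0,1]\times\bar B_R$ with

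$$\|w\|_{\mathcal X}=\sup_{0<s\le1}s^{-\nu}\|w(s,\cdot)\|_{C^{1/2}(\bar B_R)}<\infty .$$

Put $w_*(s,\xi)=s^{\mu_*}\phi(\xi)$ and $\Lambda w=\mathcal S^\flat w(1,\xi_0)$. Then $w_*\in\mathcal X$, $\mathcal Sw_*=w_*$, and $\Lambda w_*=1$.

The operators $\mathcal K_j$ and $\mathcal S$ map uniformly bounded families to families that are equicontinuous on $s\ge s_0$, for each $s_0>0$. Indeed, the part with $v$ near $1$ is uniformly small. In the remaining part, the substitution $s'=vs$ moves the dependence on $s$ into a uniformly continuous kernel.

**Lemma 5.1 (A right inverse).** *For a suitable $\nu\in(0,\frac12)$, there is a bounded linear operator $\mathcal R$ on $\mathcal X$ with $(I-\mathcal S)\mathcal R=I$ and $\Lambda\mathcal R=0$. On bounded subsets of $\mathcal X$, it is continuous for uniform convergence.*

*Proof.* The operators $\widehat{\mathsf S}(\mu)=\int_0^1v^\mu\mathsf S(v)\,dv$ on complex $C(\bar B_R)$ are compact, analytic for $\operatorname{Re}\mu>0$, and small for large real $\mu$. By the analytic Fredholm theorem, $I-\widehat{\mathsf S}(\mu)$ is invertible outside a discrete set. Choose $\nu$ so that the line $\operatorname{Re}\mu=\nu$ misses this set.

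We use the Wiener lemma of Bochner and Phillips [5]. It states that if $\mathsf a\in L^1(\mathbb R;\mathfrak B)$, with $\mathfrak B$ a unital Banach algebra, and $1-\hat{\mathsf a}$ is invertible at every real frequency, then $\delta_0-\mathsf a$ has a convolution inverse $\delta_0+\mathsf a'$ with $\mathsf a'\in L^1(\mathbb R;\mathfrak B)$. Apply it to

$$\mathsf a(u)=e^{-(1+\nu)u}\mathsf S(e^{-u})\mathbf 1_{u>0}.$$

The inverse is real by uniqueness.

Given $\psi\in\mathcal X$, put $\tilde\psi(u)=e^{-\nu u}\psi(e^u,\cdot)$ for $u\le0$, and extend it as a constant for $u\ge0$. Set

$$\mathcal R_0\psi(s,\cdot)=s^\nu(\tilde\psi+\mathsf a'*\tilde\psi)(\log s),\qquad 0<s\le1 .$$

Since $\mathsf a$ is supported in $u\ge0$, we have $\mathcal R_0\psi=\psi+\mathcal S\mathcal R_0\psi$. The weighted supremum bound is immediate, and this identity with (5.1) gives the Hölder bound. Dominated convergence gives the stated continuity. Finally, take $\mathcal R\psi=\mathcal R_0\psi-(\Lambda\mathcal R_0\psi)w_*$. ∎

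**Lemma 5.2 (Linearization of the best response).** *For each $\delta>0$, the following holds for all sufficiently small $\eta>0$ and all $j$ sufficiently near $j_*$. Let $\|w\|_{\mathcal X}\le\eta$, and let $m$ be a best response to $Z_j+w$ on $(0,1)\times B_R$, extended by zero. Then $m\in\mathfrak P$ and*

$$\|\mathcal K_j(m-\mathbf 1_{E_j})-\mathcal Sw\|_{\mathcal X}+\|\mathcal K_j^\flat(m-\mathbf 1_{E_j})-\mathcal S^\flat w\|_{\mathcal X}\le\delta\eta .$$

*Proof.* Put $\eta_s=\eta s^\nu$. Let $\rho_j$ be the radial function of $E_j$, and let $X_*$ parametrize $\Gamma$. Below, $o(\cdot)$ refers to $(\eta,j)\to(0,j_*)$ and is uniform in all other variables.

The profile conditions confine $m(s,\cdot)-\mathbf 1_{E_j}$ to the shells $|r-\rho_j(\omega)|\le C\eta_s$. In particular, $m\in\mathfrak P$. Since $Z_j\to Z_*$ in $C^1(\bar B_R)$ and $w$ is Hölder continuous, in these shells

$$Z_j+w=-|\partial_rZ_*(X_*(\omega))|\,(r-\rho_j(\omega))+w(s,X_*(\omega))+o(\eta_s).$$

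Thus, for almost every $(s,\omega)$, integration across a shell gives

$$\int(m-\mathbf 1_{E_j})\,dr=\frac{w(s,X_*(\omega))}{|\partial_rZ_*(X_*(\omega))|}+o(\eta_s).\tag{5.2}$$

Split the $v$-integrals at $1-\varsigma$. For $v\le1-\varsigma$, the kernels $g_j$ and $D_\xi g_j$ are bounded and uniformly continuous in $(j,\zeta)$. By (5.2), this part of the difference is $o(\eta_s)$ in $C^1(\bar B_R)$, for fixed $\varsigma$.

For $v>1-\varsigma$, apply (4.3) on each radial translate of $\partial E_j$ in the shells, and interpolate as in (5.1). Each of the two terms then contributes at most $C\varsigma^{1/4}\eta_s$ in $C^{1/2}(\bar B_R)$. Choose $\varsigma$ first, and then $\eta$ and $j$. The payoff kernel is treated in the same way. ∎

**Proposition 5.3 (Solutions with prescribed payoff).** *For every $\eta_0>0$ there are $\theta_0>0$ and a neighborhood $\mathcal N$ of $j_*$ with the following property. Let $j\in\mathcal N$. Let $\mathcal E:\mathfrak P\to\mathcal X$ and $\mathcal E^\flat:\mathfrak P\to\mathbb R$ be bounded in norm by $\theta_0$ and weak-$*$ continuous, with uniform convergence on the range of $\mathcal E$.*

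*Then for every $|\theta|\le\theta_0$ there are $m\in\mathfrak P$ and $w$ with $\|w\|_{\mathcal X}\le\eta_0$, such that $m$ is a best response to $Z_j+w$ on $(0,1)\times B_R$ and*

$$w=\mathcal K_j(m-\mathbf 1_{E_j})+\mathcal E(m),\qquad\mathcal K_j^\flat(m-\mathbf 1_{E_j})(1,\xi_0)+\mathcal E^\flat(m)=\theta.\tag{5.3}$$

*Proof.* Let $\mathcal B$ be the closed ball of radius $\eta\le\eta_0$ in $\mathcal X$. To $(w,m)\in\mathcal B\times\mathfrak P$, associate all pairs $(w',m')$ in which $m'$ is a best response to $Z_j+w$ and

$$\begin{aligned}w'={}&\mathcal R\big\{\mathcal K_j(m'-\mathbf 1_{E_j})-\mathcal Sw+\mathcal E(m)\big\}\\&+\big\{\theta-\mathcal E^\flat(m)-\mathcal K_j^\flat(m'-\mathbf 1_{E_j})(1,\xi_0)+\Lambda w\big\}\,w_* .\end{aligned}\tag{5.4}$$

Lemma 5.2 gives $\|w'\|_{\mathcal X}\le C(\delta\eta+\theta_0)$. Take $\delta=1/(2C)$, choose $\eta$ and $\mathcal N$ from that lemma, and set $\theta_0=\eta/(2C)$. The correspondence then maps $\mathcal B\times\mathfrak P$ into itself. Its values are nonempty and convex, because (5.4) is affine in $m'$.

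Give $\mathcal B$ the topology of uniform convergence. The relation between $w$ and $m'$ is closed under uniform and weak-$*$ limits. The kernels are integrable, so equicontinuity and Lemma 5.1 show that (5.4) also passes to such limits. The graph is therefore closed.

The possible functions $w'$ form a relatively compact set. For $s\ge s_0$ this follows from $\mathcal R=I+\mathcal S\mathcal R$, the equicontinuity noted above, and the compactness of $\mathcal E(\mathfrak P)$. For $s\le s_0$ they are bounded by $\eta s_0^\nu$.

Replace $\mathcal B$ by the closed convex hull of these functions. The Kakutani–Fan–Glicksberg theorem gives a fixed point. Applying $I-\mathcal S$ and $\Lambda$ to (5.4) at that point gives the two identities in (5.3). ∎

## 6. Robust indeterminacy

### 6.1. The open set

Let $M_*\in\mathfrak M$ be the model (1.1), with a small $t_*\in(0,T)$ still to be chosen. Thus $\sigma=I$, $b_0=0$, $b_1=b_*$, $r_0=F=0$, and $r_1$ is the expression in braces. For this model $V^0=0$ and

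$$Q^0(t,x)=\epsilon_*f\,(t_*-t)-\tanh(x^\top H_*x).$$

By linear Schauder theory, $M\mapsto q^0$ is continuous into $C_b^\infty$. For $M$ near $M_*$, the implicit function theorem therefore gives a point $(t_M,x_M)$ near $(t_*,0)$ at which $Q^0=0$ and $D_xQ^0=0$. Evaluate the following quantities there, with reference pair $(t_M,x_M)$:

$$\epsilon=-\partial_tQ^0/f,\qquad A=\sigma\sigma^\top,\qquad b=b_1,\qquad k=D_xq^0=-D_yq^0,\qquad H=-\tfrac12D_x^2Q^0 .$$

They form a jet $j=j(M)$, which is continuous in $M$ and satisfies $j(M_*)=j_*$.

For the next lemma, replace $t$ by $t_M-t$ and $x$ by $x-x_M$, and do the same for the reference pair. The initial date becomes $t=t_M$. For $M$ near $M_*$,

$$c_1\le\partial_tQ^0\le C,\qquad Q^0(0,x)\le-c_1\min(|x|^2,1),\tag{6.1}$$

with $c_1>0$ and $C$ independent of $t_*$. Identify $m\in\mathfrak P$ with the policy equal to $m(t/t_M,x/\sqrt{\epsilon t})$ for $t>0$ and to zero for $t\le0$.

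**Lemma 6.1 (Expansion at an isolated tie).** *There are $R\ge R_0+|\xi_0|$ and $C_1$ such that the following hold for every small $t_*$, every $M$ in a neighborhood of $M_*$ depending on $t_*$, and every $m\in\mathfrak P$.*

*(i) $Q^m<0$ for $t\le0$ except at the origin, and $Q^m<0$ for $t>0$ and $|x|\ge R\sqrt{\epsilon t}$. Moreover $\sup_{|x|\ge1}Q^m<0$.*

*(ii) For $t=st_M$, $0<s\le1$, and $|\xi|\le R$,*

$$(\epsilon t)^{-1}Q^m(t,\sqrt{\epsilon t}\,\xi)=f-\xi^\top H\xi+\mathcal K_jm(s,\xi)+\mathcal E(m)(s,\xi),\tag{6.2}$$

$$(J^m-J^0)(t_M,\sqrt{\epsilon t_M}\,\xi_0)=(\epsilon t_M)^{3/2}\{\mathcal K^\flat_jm(1,\xi_0)+\mathcal E^\flat(m)\}.\tag{6.3}$$

*The errors have the continuity required in Proposition 5.3, and $\|\mathcal E(m)\|_{\mathcal X}+|\mathcal E^\flat(m)|\le C_1\sqrt{t_M}$.*

*(iii) If $m$ is an equilibrium, the left side of (6.2) has $C^{3/2}(\bar B_R)$ norm at most $C_1$ for every $s$.*

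*Proof.* The derivative bounds of $M_*$ do not depend on $t_*$. We choose the neighborhoods so that the finitely many bounds used below are also uniform. The difference $U=V^m-V^0$ vanishes for $t\le0$ and solves

$$\partial_tU=\tfrac12\sigma\sigma^\top:D_x^2U+(b_0+mb_1)\cdot D_xU+m\,q^0 .$$

On the diagonal, $Q^m=Q^0+b_1\cdot D_xU$.

(i) Take the reference pair $(t,x)$ with $t>0$. Up to time $t$, the source is supported in $\bar B_{R_0\sqrt t}$. Since $q^0$ is bounded, Lipschitz, and zero at the origin, the source is at most $C\min(1,\sqrt t+|x|)$ in absolute value. Apply (2.1) after rescaling $[0,t]$ to $[0,1]$. This gives

$$|Q^m-Q^0|(t,x)\le C\sqrt t\,\min(1,\sqrt t+|x|).$$

By (6.1) and Young's inequality, $Q^m\le C_2t-\frac12c_1\min(|x|^2,1)$, where $C_2$ does not depend on $R$. Choose $R$ with $c_1\epsilon R^2>2C_2$ for all $j$ near $j_*$, and take $t_M<c_1/(2C_2)$. For $t\le0$ we have $Q^m=Q^0$, and (6.1) applies directly.

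(ii) Put $\lambda=\sqrt{st_M}$. For $\vartheta,t\in[0,1]$, set

$$U^\lambda(\vartheta,y;t,x)=\lambda^{-3}U(\lambda^2\vartheta,\lambda y;\lambda^2t,\lambda x),$$

and let $m^\lambda$ be the policy in these variables. The equation for $U^\lambda$ has diffusion matrix $A+O(\lambda(1+|x|))$, drift $O(\lambda)$, and source $m^\lambda\tilde q$, where

$$\tilde q=\lambda^{-1}q^0(\lambda^2\vartheta,\lambda y;\lambda^2t,\lambda x)=k\cdot(x-y)+O(\lambda).$$

This expansion also holds after differentiation, for bounded $x$ and $y$. Let $\bar U$ solve

$$\partial_t\bar U=\tfrac12A:D_x^2\bar U+m^\lambda\,k\cdot(x-y),\qquad\bar U|_{t=0}=0 .$$

For $|y|\le2R$, it is bounded in $W^{1,2}_{p,\rm ul}$, and its derivatives have Gaussian decay for $|x|\ge2R$. Hence $U^\lambda-\bar U$ solves the rescaled equation with a source that is $O(\lambda)$ in $L^p_{\rm ul}$. The same is true of its $y$-derivative.

By (2.1), the diagonal values of $U^\lambda-\bar U$ and $D_x(U^\lambda-\bar U)$ at time $1$ are $O(\lambda)$ in $C^{1/2}(\bar B_R)$. At $t=1$ and $x=y=\sqrt\epsilon\,\xi$, Duhamel's formula gives

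$$b\cdot D_x\bar U=\epsilon\,\mathcal K_jm(s,\xi),\qquad\bar U=\epsilon^{3/2}\mathcal K^\flat_jm(s,\xi).$$

Taylor expansion of $Q^0$ and $b_1$ now yields (6.2) and (6.3), with errors $O(\sqrt{st_M})$ and $O(\sqrt{t_M})$ respectively. Since $\nu<\frac12$, the stated bound follows.

Suppose $m_l\to m$ in the weak-$*$ topology. By (2.1), the corresponding functions $U_l$ and $D_xU_l$ converge locally uniformly along subsequences. The products $m_lD_xU_l$ therefore pass to the limit, and uniqueness for the linear equation identifies that limit. The errors consequently converge uniformly on $s\ge s_0$. They are uniformly small on $s\le s_0$, which proves continuity.

(iii) Multiply $\tilde q$ by a fixed smooth cutoff in $(x,y)$ that equals one on $B_{2R}\times B_{2R}$. This does not change $U^\lambda$ for $|y|\le2R$. With time reversed, the result is the value of $m^\lambda$ in a model on $[0,1]$ whose bounds are uniform in $\lambda$.

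On $B_{2R}$, the score of that model is $\lambda^{-1}Q^m(\lambda^2t,\lambda x)$. Its product with $m^\lambda$ equals its positive part on $B_{2R}$ and vanishes outside $B_R$. By Lemma 2.1(i), this product is bounded in $\mathcal C$. Lemma 2.1(ii) therefore bounds the diagonal of $D_xU^\lambda$ in $C^{3/2}(\bar B_R)$. The claim follows from $Q^m=Q^0+b_1\cdot D_xU$. ∎

We return to the original coordinates.

**Theorem 6.2 (An open set with a continuum of equilibria).** *Let $d\ge3$ and $T>0$. There is a nonempty open set $\mathcal U\subset\mathfrak M$ with the following property. For every $M\in\mathcal U$ there are a state $x_0$ and an interval $I_M$ of positive length such that each $\bar J\in I_M$ is the payoff $J^m(0,x_0)$ of a pure equilibrium $m$.*

*These equilibria can be chosen so that $\{Q^m=0\}$ is compact and Lebesgue null, and $D_xQ^m\ne0$ on this set except at a single point $(t_M,x_M)$ common to all of them.*

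*Proof.* Fix $R$ and $C_1$ from Lemma 6.1. The function $Z_*$ has no critical zero. By the Arzelà–Ascoli theorem, there is $\eta_0>0$ such that the same is true of every function on $\bar B_R$ that is uniformly within $2\eta_0$ of $Z_*$ and has $C^{3/2}$ norm at most $C_1$.

Take $\theta_0$ and $\mathcal N$ from Proposition 5.3, and shrink $\mathcal N$ so that $|Z_j-Z_*|\le\eta_0$ on $\bar B_R$. Next fix $t_*$ small enough for Lemma 6.1 and for $C_1\sqrt{2t_*}\le\theta_0$. Let $\mathcal U$ be an open neighborhood of $M_*$ on which that lemma holds, $0<t_M<2t_*$, and $j(M)\in\mathcal N$.

Let $M\in\mathcal U$ and $|\theta|\le\theta_0$. Apply Proposition 5.3 with the errors of Lemma 6.1. By (5.3), the right side of (6.2) equals $Z_j+w$. Thus $m$ is a best response to $Q^m$ in the region $|\xi|\le R$. Everywhere else, $m=0$ and $Q^m\le0$ by Lemma 6.1(i). Hence $m$ is an equilibrium.

By Lemma 6.1(iii) and the choice of $\eta_0$, the function $Z_j+w(s,\cdot)$ has no critical zero for any $s>0$. This proves the claims about the tie set. In particular, $m=\mathbf 1_{\{Q^m>0\}}$ a.e., so $m$ is pure.

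Finally, put $x_0=x_M+\sqrt{\epsilon t_M}\,\xi_0$. Equations (5.3) and (6.3) give

$$J^m(0,x_0)=J^0(0,x_0)+(\epsilon t_M)^{3/2}\{\mathcal K_j^\flat\mathbf 1_{E_j}(1,\xi_0)+\theta\}.$$

As $\theta$ ranges over $[-\theta_0,\theta_0]$, these payoffs fill an interval. ∎

The model $M_*$ has no dependence on the reference time. The conclusion therefore also holds on a relatively open set of models with $\sigma=I$ and rewards independent of $\vartheta$, which lie in the class of [21].

### 6.2. The low-temperature limit

Entropy regularization gives uniqueness at each positive temperature. The next result shows that, throughout $\mathcal U$, this does not yield a selection that is stable under small reward errors. We measure the errors in the norm used in [21],

$$\|e\|_1=\|e\|_\infty+\|D_xe\|_\infty .$$

**Corollary 6.3 (Vanishing errors select every payoff in the interval).** *Let $M\in\mathcal U$ and $\bar J\in I_M$, and let $m$ be a corresponding equilibrium constructed in Theorem 6.2. There are continuous functions $e_\tau(t,x)$ with $\|e_\tau\|_1\to0$ as $\tau\downarrow0$ for which the following holds. The model with reward $r_1+e_\tau$ has an exploratory equilibrium $m_\tau$ at temperature $\tau$. These policies converge a.e. to $m$, and their payoffs at $(0,x_0)$ converge to $\bar J$.*

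*Proof.* Put $Q=Q^m$ and $m_\tau=(1+e^{-Q/\tau})^{-1}$. The tie set is null, and $Q$ is bounded away from zero outside a bounded set. Hence $m_\tau\to m$ a.e. and in $L^p_{\rm ul}$.

The difference $V_\tau^{m_\tau}-V^m$ solves a linear equation with source $(m_\tau-m)q^m-\tau\mathrm{KL}(m_\tau)$. By (2.1), both $J^{m_\tau}_\tau-J^m$ and $\Delta_\tau:=Q-Q_\tau^{m_\tau}$ tend to zero uniformly. Let $\varphi_\tau$ solve

$$\partial_t\varphi_\tau+\tfrac12\sigma\sigma^\top:D^2\varphi_\tau+b_0\cdot D\varphi_\tau+m_\tau\Delta_\tau=0,\qquad\varphi_\tau(T)=0,$$

and set $e_\tau=\Delta_\tau-b_1\cdot D\varphi_\tau$. Then $\varphi_\tau\to0$ and $e_\tau\to0$ uniformly.

With reward $r_1+e_\tau$, the value of $m_\tau$ is $\widetilde V=V_\tau^{m_\tau}+\varphi_\tau$. Its score is $Q_\tau^{m_\tau}+b_1\cdot D\varphi_\tau+e_\tau=Q$. Thus $m_\tau$ is an exploratory equilibrium of the perturbed model, and its payoff converges to $\bar J$.

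It remains to control $D_xe_\tau$. The function

$$m_\tau Q-\tau\mathrm{KL}(m_\tau)=\tau\log\frac{1+e^{Q/\tau}}2$$

is bounded in $\mathcal C$, uniformly in $\tau$. Apply Lemma 2.1(ii) to $\widetilde V$ and to $V^m$. It shows that

$$e_\tau(t,x)=Q(t,x)-(r_1+b_1\cdot D_x\widetilde V)(t,x;t,x)$$

is bounded in $C_b^{3/2}(\mathbb R^d)$, uniformly in $t$ and $\tau$. Interpolation gives $\|e_\tau\|_1\to0$. ∎

Taking two different values of $\bar J$ shows that, in any $\|\cdot\|_1$-neighborhood of any $M\in\mathcal U$, exploratory payoffs have no modulus of continuity that is uniform in the temperature. In a time-consistent problem, by contrast, a reward error $e$ changes the optimal value by at most $T\|e\|_\infty$ at every temperature.

## 7. Discussion

A finite horizon, nondegenerate noise, and generic smooth data do not determine the equilibrium of a time-inconsistent problem, or even its payoff. The feedback cycle responsible for this need not be placed in a tied model. It can form between two parts of a switching region as that region is born. Uniform transversality gives uniqueness, and its failure at one point is enough for a continuum.

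The result has three limitations. First, the construction needs $d\ge3$, where the interaction between distant cells decays, and we do not know whether uniqueness is generic for $d=1,2$. Second, it needs dependence on the reference state. Under nonexponential discounting alone, $k=0$ and the feedback term in (3.1) vanishes, so generic uniqueness in that class is not decided here. Third, the errors in Corollary 6.3 are shown to be small only in $\|\cdot\|_1$. We make no claim about whether the exploratory equilibria of an unperturbed model in $\mathcal U$ converge as $\tau\downarrow0$.
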